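# Causal Discovery from Heterogeneous Data with Direction Flips: Bounded Independent Changes in Finitely Many Hidden Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous data help to orient causal edges because causal mechanisms tend to change independently across domains. This argument presupposes that all domains share one causal graph. In this paper, we let the graph vary. Each domain belongs to one of finitely many hidden regimes, each regime has its own directed acyclic graph, and mechanisms change independently only within a regime. Domains are causally sufficient and faithful to their graphs, and the number of regimes is unknown. First, for finite-valued variables whose probability tables are drawn from densities supported away from zero, we prove that the population of domains determines the joint law of a domain's graph and distribution. This gives the frequency of every graph and its posterior probability in a given domain, even among Markov equivalent graphs. Second, we prove the same for general variables with nonparametric mechanisms, provided that the changes are bounded and satisfy a transmission condition and a variation condition. In the finite-valued setting, we then derive a rank criterion that separates direction flips from coupled changes for two variables, and an estimator that is consistent when the densities are bounded. Finally, in that setting, finite negative moments of all orders can replace bounded support if no graph has a triangle of reversible edges. Finitely many moments do not suffice, and identifiability fails with countably many regimes.

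## 1. Introduction

A single observational distribution usually determines a causal graph only up to Markov equivalence (Spirtes et al., 2000). Data from many domains can reveal more. If $P(\text{cause})$ and $P(\text{effect}\mid\text{cause})$ are produced by unrelated processes, they should vary independently across domains, whereas the factors of the reverse factorization should vary together. Huang et al. (2020) turned this principle into a nonparametric method, CD-NOD.

The direction of influence may itself depend on the domain. One brain region may drive another in some subjects and follow it in others, and a price may lead demand in one market and respond to it in another. Independent changes then cannot be expected in either direction. Huang et al. (2020) put such flips first among their open questions. Their method also leaves an edge unoriented when a hidden domain-level quantity, called a pseudo confounder, couples the changes at its endpoints.

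We treat both difficulties through a hidden *regime* with finitely many values. The regime of a domain selects its causal graph and the laws from which its mechanisms are drawn. The domains have no regime labels and no temporal order. We address the following questions:

1. Can we determine how often each causal graph occurs, and how likely it is in a given domain?
2. Can we tell a flipping edge from a fixed edge whose changes are coupled?
3. Can these quantities be estimated from finite samples?

Regarding Problem 1, the population of domains is a mixture whose components are product measures *in different coordinate systems*, one system for each graph. We show that bounded changes prevent components from different systems from cancelling. For finite-valued variables, the only further condition is that the probability tables have densities (Theorem 1). For general variables, we need a transmission condition and a variation condition, both stated on the observable population (Theorem 2). In both theorems, uniqueness holds against every faithful model with finitely many regimes.

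Regarding Problem 2, consider two variables in the setting of Theorem 1. The dependence between a hypothetical cause distribution and its mechanism has finite rank exactly when almost no domain has the opposite direction (Corollary 1). Regarding Problem 3, we give a consistent estimator for finite-valued variables with bounded densities. It does not need to know the number of regimes (Theorem 3).

Section 2 defines the problem and reviews related work. Sections 3 to 5 answer the three questions. Section 6 treats unbounded changes and shows what fails without the assumptions. Complete proofs of the theorems are in the appendices.

## 2. Problem Definition and Related Work

We first review methods that use one graph for all domains, and then define the model with changing graphs.

### 2.1 Causal Discovery with a Shared Graph

A shared graph can be learned from invariance (Peters et al., 2016; Montagna and Locatello, 2026), from sparse changes (Perry et al., 2022), or from independent changes (Ghassami et al., 2018; Huang et al., 2020). Guo et al. (2023) and Reizinger et al. (2025) formulate independent changes for exchangeable data. Karlsson and Krijthe (2023) and Nanavati et al. (2026) use dependent changes to detect confounding.

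Huang et al. (2020) take dependence in the wrong direction as a premise, their Assumption 3. Some condition is needed, because a Dirichlet table has independent factors in both directions (Dawid and Lauritzen, 1993; Geiger and Heckerman, 1997).

### 2.2 With Changing Graphs

Work on mixtures of causal graphs typically relies on conditional independence (Saeed et al., 2020) or on restricted model classes, such as linear non-Gaussian models (Huang et al., 2019) and switching models built from exponential families (Hulsman et al., 2026). We are concerned with the case where the distribution of each domain is compatible with several graphs.

Let $V_1,\dots,V_m$ take values in separable metric spaces $\mathcal X_i$, each with a $\sigma$-finite base measure of full support. Let $\mathcal P$ be the set of joint densities $p$ whose marginals $p_A$, $A\subseteq\{1,\dots,m\}$, are all positive, finite, and continuous. Fix a countable dense product set $\mathcal X^\circ\subseteq\prod_i\mathcal X_i$. We give $\mathcal P$ the topology of pointwise convergence of all marginals on $\mathcal X^\circ$, which is separable and metrizable. For finite-valued variables, which we always assume to have at least two values, $\mathcal P$ is the open probability simplex.

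For a directed acyclic graph (DAG) $G$, write $\mathrm{pa}_G(i)$ for the parents of $i$ and $\mathrm{fa}_G(i)=\mathrm{pa}_G(i)\cup\{i\}$ for its family. The conditionals $p(v_i\mid v_{\mathrm{pa}_G(i)})$ are the *causal modules*. A set is *ancestral* if it contains the parents of its members. Two DAGs are *equivalent* if they have the same d-separations. They then have the same skeleton, and the same distributions factorize according to them.

**Definition 1 (Regime Model).** A *regime* is a DAG $G$ together with a probability law on $\mathcal P$ under which $p$ almost surely factorizes according to $G$ and is faithful to $G$, and under which the $m$ modules are mutually independent. A *regime model* consists of finitely many regimes $(G_r,\Lambda_r)$ with positive weights $w_r$ summing to one.

A domain draws a regime $r$ with probability $w_r$, then a distribution $p\sim\Lambda_r$, and then i.i.d. observations from $p$. Several regimes may have the same graph, in which case $r$ acts as a pseudo confounder. Put

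$$\Lambda=\sum_r w_r\Lambda_r,\qquad \Lambda_G=\sum_{r:\,G_r=G}w_r\Lambda_r .$$

The *population law* $\Lambda$ describes what can be observed. The family $(\Lambda_G)_G$ is the joint law of a domain's graph and distribution.

**Definition 2 (Identifiability).** The *graph law* $(\Lambda_G)_G$ is identifiable if every regime model with the same population law has the same graph law.

The graph law gives the fraction $\Lambda_G(\mathcal P)$ of domains with graph $G$. It also gives the posterior probability $(d\Lambda_G/d\Lambda)(p)$ of $G$ in a domain with distribution $p$. Since $(G,p)$ determines the effects of interventions, the distribution of these effects across domains follows as well.

Our proofs use several earlier ideas. The reduction of mixture identifiability to linear independence, and the use of an ordering to isolate a term, go back to Teicher (1963) and Yakowitz and Spragins (1968). The geometry of bounded product supports has been used in source separation (Cruces, 2010) and representation learning (Ahuja et al., 2023). Results on mixtures of product measures (Allman et al., 2009) assume one common coordinate system and do not apply here.

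## 3. Bounded Changes Identify the Law of the Causal Graph

We state the assumptions, explain the argument for two variables, and then give the general results.

### 3.1 Assumptions

**Assumption 1 (Bounded Changes).** The population law $\Lambda$ is concentrated on a compact subset of $\mathcal P$.

For finite-valued variables, this says that all probabilities exceed some unknown positive constant. For general variables, it holds if each module is a positive, bounded, continuous function of the variables and of a parameter in a compact metric space. Indeed, Scheffé's lemma then makes all marginals jointly continuous. The parameter may be infinite-dimensional.

For finite-valued variables, we need one more assumption.

**Assumption 2 (Densities).** In each regime, each module has a Lebesgue density on its space of conditional probability tables.

No smoothness is required of these densities. Faithfulness is then automatic, because the unfaithful tables of a DAG form a Lebesgue null set (Meek, 1995).

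For general variables, two other conditions replace Assumption 2. Let $\mathcal C$ be an equivalence class of DAGs. Let $\Lambda^{\mathcal C}$ be the restriction of $\Lambda$ to the distributions whose conditional independences are exactly those of $\mathcal C$.

For distinct $i,j\notin Z$, call $(Z;i,j)$ *contested* in $\mathcal C$ if three conditions hold: $i$ and $j$ are d-connected given $Z$; some DAG in $\mathcal C$ has $Z$ and $Z\cup\{i\}$ ancestral; and some DAG in $\mathcal C$ has $Z$ and $Z\cup\{j\}$ ancestral. The next two assumptions apply to every class $\mathcal C$ and every triple contested in it.

**Assumption 3 (Transmission).** Among the distributions in $\operatorname{supp}\Lambda^{\mathcal C}$ with given $p_Z$ and given $p/p_{Z\cup\{i\}}$, at most countably many share any given conditional $p(v_j\mid v_Z)$.

**Assumption 4 (Variation).** Under $\Lambda^{\mathcal C}$, the pair of conditionals $\big(p(v_i\mid v_Z),\,p(v_j\mid v_Z)\big)$ has no atoms.

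Assumption 3 says that changing only $p(v_i\mid v_Z)$ is felt by $V_j$. It holds whenever the kernels $p(v_j\mid v_i,v_Z)$ act injectively on laws of $V_i$. An example is a Gaussian population whose relevant partial correlations are nonzero throughout the support. Assumption 4 allows either conditional to stay fixed, provided that the other varies without atoms.

### 3.2 Two-Variable Case

Let $X$ and $Y$ be binary and dependent in every domain. Two different graph laws with the same population law give a nonzero signed measure $\sigma$ with two representations. It is a finite combination of product measures in $\big(P(X),P(Y\mid X)\big)$, and also in $\big(P(Y),P(X\mid Y)\big)$.

Consider a point in the support of $\sigma$ where the log-odds of $Y$ given $X=0$ is largest. If we fix $P(X\mid Y)$ and move $P(Y)$, this log-odds shifts by exactly as much as the marginal log-odds of $Y$. Hence $P(Y)$ is at the top of its range. The second representation allows only finitely many such tops.

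By the first representation, we can instead fix $P(Y\mid X)$ and move $P(X)$ through uncountably many values within the support. All these points are maximizers, and they have different $P(Y)$. This is a contradiction.

### 3.3 With More Than Two Variables

With more variables, many graphs can take part in one cancellation, so no two terms need have the same support. The conclusion nevertheless holds.

**Theorem 1.** *Let the variables be finite-valued. Under Assumptions 1 and 2, the graph law of a regime model is identifiable.*

**Theorem 2.** *Let the variables take values in the general spaces of Section 2.2. Under Assumptions 1, 3, and 4, the graph law of a regime model is identifiable.*

*Basic idea of the proofs.* Faithfulness separates the equivalence classes. Within a class, we divide the graphs into groups, each with a common ancestral set. We then maximize a sequence of log-density contrasts, one for each group. Each maximization confines one group to a thin set, while the later groups remain free to move. Eventually, some group has a piece of positive measure that can be cancelled only on thin sets. Hence each group must cancel on its own, and we repeat the argument within the groups. Appendices A to C give the complete proofs. $\square$

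The regimes may differ in their skeletons and in any number of directions, and their supports may overlap. Both theorems cover cases in which no single domain reveals its graph, such as unrestricted contingency tables and linear-Gaussian models.

## 4. Distinguishing Direction Flips from Pseudo Confounders

Flips and pseudo confounders can both make the modules dependent in each direction, so independence tests do not separate them. The rank of the dependence does. Let $\operatorname{rank}_{X\to Y}$ be the rank of the bilinear form

$$B(\varphi,\chi)=\mathbb E_\Lambda\big[\varphi(P(X))\,\chi(P(Y\mid X))\big]$$

on bounded measurable functions, and define $\operatorname{rank}_{Y\to X}$ symmetrically. Independent changes correspond to rank one.

**Corollary 1.** *Consider two finite-valued variables that are adjacent in every regime, under Assumptions 1 and 2. Then $\operatorname{rank}_{X\to Y}$ is finite if and only if $\Lambda_{Y\to X}=0$. In that case it is at most the number of regimes.*

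The proof is in Appendix B. It yields the following population-level rule.

**Causal Direction Determination Rule.**

- If $\operatorname{rank}_{X\to Y}$ is finite, then $X\to Y$ in almost every domain.
- If $\operatorname{rank}_{Y\to X}$ is finite, then $Y\to X$ in almost every domain.
- If both are infinite, then each direction occurs in a positive fraction of domains.

With a single regime, the corollary proves, in this setting, the wrong-direction dependence that CD-NOD assumes.

## 5. Estimation of the Graph Law

Let the variables be finite-valued. We observe $N$ independent domains with $n$ observations each. Let $\hat p_c$ be the empirical table of domain $c$, and let $\hat\Lambda$ be the empirical law of these tables.

We compare laws by the maximum mean discrepancy $d$ with kernel $\exp(-\|p-p'\|^2/2)$, which is a metric on probability measures (Gretton et al., 2012). Let $\mathcal M_K$ be the class of models with at most $K$ regimes whose module densities are bounded by $K$ and supported on tables with all entries at least $1/K$.

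**Algorithm 1 (Graph Law Estimation).**

1. Set $\varepsilon=(N^{-1/2}+n^{-1/2})^{1/2}$.
2. For $K=1,\dots,N$, search a finite subset of $\mathcal M_K$ whose population laws form an $\varepsilon$-net for those of $\mathcal M_K$. Stop at the first model whose population law is within $2\varepsilon$ of $\hat\Lambda$. If there is none, take any fixed model.
3. Output its graph law $(\hat\Lambda_G)_G$.
4. Given a dyadic grid of cubes, assign to domain $c$ a graph that maximizes $\hat\Lambda_G(Q)$, where $Q$ is the cube containing $\hat p_c$.

**Theorem 3.** *Suppose that the true model lies in $\mathcal M_K$ for some unknown $K$, and let $\min(N,n)\to\infty$.*

*(a) The estimated graph law converges weakly in probability to the true one, uniformly over $\mathcal M_K$.*

*(b) For a fixed model and grid, the fraction of wrongly assigned domains converges in probability to $1-\sum_Q\max_G\Lambda_G(Q)$. As the grid is refined, this limit tends to the Bayes error of an observer who knows the model and each domain's exact distribution.*

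The proof is in Appendix D.

## 6. Extensions and Limits

We next ask how far the assumptions can be relaxed.

### 6.1 With Unbounded Changes

Call an edge of a DAG *reversible* if it has the opposite direction in some equivalent DAG.

**Theorem 4.** *Let the variables be finite-valued, and let Assumption 2 hold. Suppose that no $G_r$ contains a triangle of reversible edges, and that*

$$\mathbb E_\Lambda\big[(\min_v p(v))^{-s}\big]<\infty\quad\text{for every }s>0. \tag{1}$$

*Then the graph law is identifiable.*

This covers tables with Gaussian log-odds. The proof, in Appendix E, replaces maximization by exponential tilting.

### 6.2 What Fails without the Assumptions

**Proposition 1.** *The following statements hold for two variables.*

*(a) For every finite $s_0$, Theorem 4 fails if (1) is required only for $s\le s_0$.*

*(b) Theorem 1 fails if competing models may have countably many regimes.*

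*(c) The graph law is unidentifiable whenever Assumption 4 fails. Thus, under Assumptions 1 and 3, Assumption 4 is necessary and sufficient.*

*(d) Assumption 3 cannot be omitted from Theorem 2.*

*Proof.* (a) The Dirichlet$(\alpha,\alpha,\alpha,\alpha)$ law on $2\times2$ tables is a regime for both directions (Geiger and Heckerman, 1997). It has the moments in (1) for all $s<\alpha$.

(b) Take a binary regime $X\to Y$ whose three free probabilities are independent and uniform on $(1/4,3/4)$. In the coordinates of $Y\to X$, its density $f$ is continuous and positive on an open set and zero elsewhere, so it is lower semicontinuous. Let $f_j$ equal the infimum of $f$ on each dyadic cube of side $2^{-j}$. Then $f_j\uparrow f$, and the increments are nonnegative and constant on cubes. Hence $f$ is a countable mixture of uniform densities on cubes, each of which is a regime for $Y\to X$.

(c) Suppose that the dependent distributions with marginals $(u,u')$ have positive mass in a regime, say one with graph $X\to Y$. Split that regime according to whether $P(X)=u$, and then according to whether $P(Y\mid X)$ maps $u$ to $u'$. Every piece of positive mass is a regime after normalization. The piece with both properties has constant $P(Y)$, so its edge can be reversed.

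(d) Let $X=(X_1,X_2)$ and $p=p_0(x_1,y)\,g(x_2)$, with binary components. Here $p_0$ is a fixed positive dependent table, and $g(1)$ is uniform on $[1/4,3/4]$. Assumptions 1 and 4 hold. In each direction one module is constant, so this law is a regime for both. $\square$

## 7. Discussion and Conclusions

Independent changes remain informative when the causal graph differs across domains and a finite hidden regime couples the mechanisms. Under the conditions of Theorem 1, 2, or 4, they determine the joint law of graph and distribution. Where the measures $\Lambda_G$ overlap, the graph of an individual domain cannot be known with certainty, but its posterior probability is still identified.

Several questions remain open. We have not settled whether (1) suffices for graphs with reversible triangles. Theorem 3 gives no convergence rate, and Algorithm 1 is an exhaustive search that we have not evaluated empirically. Finally, we do not cover hidden confounders that vary within a domain.

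## Appendix A. A Cancellation Lemma

The support of a signed measure is the support of its total variation. We order $\mathbb R^{\mathbb N}$ lexicographically, and pad finite vectors with zeros. This order is invariant under translation. A continuous map into $\mathbb R^{\mathbb N}$ attains a maximum on every nonempty compact set: maximize the coordinates in turn, and intersect the resulting nested compact sets.

**Lemma 1.** *Let $\Omega$ be a compact metric space, and let $\sigma_1,\dots,\sigma_q$ be signed measures on $\Omega$ with sum zero. For each $k$, let $(u_k,\kappa_k)$ be a continuous injective map from $\Omega$ into a product of two metric spaces. Suppose that $\sigma_k$ is a linear combination of finitely many probability measures $\Lambda_r$, $r\in R_k$, under each of which $u_k$ and $\kappa_k$ are independent, with laws $a_r$ and $b_r$. Suppose that there are continuous maps $\Phi_k,\phi_k:\Omega\to\mathbb R^{\mathbb N}$ such that:*

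*(i) $\phi_k$ is a function of $u_k$, and $\Phi_k-\phi_k$ is a function of $\kappa_k$;*

*(ii) $\Phi_k$ is a function of $\kappa_l$ whenever $k<l$;*

*(iii) for $k<l$, $r\in R_l$, and $\kappa\in\operatorname{supp}b_r$, the law of $\phi_k$ has no atoms when $\kappa_l=\kappa$ is fixed and $u_l\sim a_r$.*

*Then every $\sigma_k$ is zero.*

Condition (iii) is meaningful because $\operatorname{supp}a_r\times\operatorname{supp}b_r$ lies in the compact image of $\Omega$.

*Proof.* Let $S_k=\operatorname{supp}\sigma_k$. A *$k$-fiber* is a nonempty set of the form $\{p\in S_k:\kappa_k(p)=\kappa\}$. We identify it with its set of $u_k$-values.

**Step 1: the structure of a fiber.** Fix $k$ and $\kappa$. Two signed measures have the same *germ* at $\kappa$ if they agree on a neighborhood of $\kappa$. The germ of $b_r$ is zero exactly when $\kappa\notin\operatorname{supp}b_r$.

Among the $b_r$, $r\in R_k$, choose $\beta_1,\dots,\beta_s$ whose germs form a basis for the span of all their germs. When the second coordinate is restricted to a small neighborhood of $\kappa$, we have

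$$\sigma_k=\sum_{j=1}^s\tilde a_j\otimes\beta_j,\qquad \tilde a_j\in\operatorname{span}\{a_r:r\in R_k,\ \kappa\in\operatorname{supp}b_r\}.$$

We claim that the fiber over $\kappa$ equals $\bigcup_j\operatorname{supp}\tilde a_j$. It is clearly contained in this union. Conversely, suppose that $\sigma_k$ vanishes on a small open rectangle $O\times W$ containing $(u,\kappa)$. For each Borel set $E\subseteq O$, the measure $\sum_j\tilde a_j(E)\beta_j$ vanishes on $W$. Independence of the germs gives $\tilde a_j(E)=0$ for all $j$. Hence $u$ is outside the union.

The claim has two consequences.

**(F1)** Every nonempty relatively open subset of the fiber over $\kappa$ has positive $a_r$-measure for some $r\in R_k$ with $\kappa\in\operatorname{supp}b_r$. Indeed, it has positive $|\tilde a_j|$-measure for some $j$.

**(F2)** There is a finite set $T_k$ that contains the maximum of $\phi_k$ on every $k$-fiber.

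To prove (F2), associate with each nonzero $a\in\operatorname{span}\{a_r:r\in R_k\}$ the maximum of $\phi_k$ on $\operatorname{supp}a$. Measures with distinct maxima are linearly independent, because the one with the largest maximum has a support point outside the supports of the others. The span is finite-dimensional, so only finitely many maxima occur.

**Step 2: successive maximization.** Suppose that some $\sigma_k$ is nonzero, and put $\Omega_1=\Omega$. Given a compact set $\Omega_k$ that meets $S_k\cup\dots\cup S_q$, let $t_k$ be the maximum of $\Phi_k$ on that intersection, and put

$$\Omega_{k+1}=\{p\in\Omega_k:\Phi_k(p)=t_k\}.$$

By (ii), a $k$-fiber that meets $\Omega_k$ is contained in $\Omega_k$. Hence any $p\in\Omega_{k+1}\cap S_k$ maximizes $\Phi_k$ on its $k$-fiber. By (i), it also maximizes $\phi_k$ there. Thus

$$\phi_k(p)\in T_k\quad\text{for all }p\in\Omega_{k+1}\cap S_k. \tag{2}$$

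Continue as long as $\Omega_{k+1}$ meets $S_{k+1}\cup\dots\cup S_q$. The construction stops at some $l\le q$. It then provides a point $p^*\in\Omega_l\cap S_l$ outside the closed set $S_{l+1}\cup\dots\cup S_q$.

**Step 3: contradiction.** Let $O$ be the part of the $l$-fiber through $p^*$ that lies outside $S_{l+1}\cup\dots\cup S_q$. It is nonempty, relatively open, and contained in $\Omega_l$.

Since $\sigma_l=-\sum_{k\ne l}\sigma_k$, every point of $O$ lies in some $S_k$ with $k<l$. By (2),

$$O\subseteq\bigcup_{k<l}\{p:\phi_k(p)\in T_k\}.$$

By (iii), $O$ therefore has $a_r$-measure zero for every $r\in R_l$ with $\kappa_l(p^*)\in\operatorname{supp}b_r$. This contradicts (F1). $\square$

## Appendix B. Proofs of Theorem 1 and Corollary 1

### B.1 Reduction to One Equivalence Class

This reduction is also used in Appendices C and E. Take two regime models with population law $\Lambda$, and put $\sigma_G=\Lambda_G-\Lambda'_G$.

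Each conditional independence defines a closed subset of $\mathcal P$. By faithfulness, regimes from different equivalence classes are therefore concentrated on disjoint Borel sets. Hence $\sum_{G\in\mathcal C}\sigma_G=0$ for each class $\mathcal C$. Moreover, every regime law of either model with graph in $\mathcal C$ is dominated by a multiple of $\Lambda^{\mathcal C}$.

By induction on $|\mathcal G|$, it suffices to prove the following statement.

**Splitting claim.** If $\mathcal G\subseteq\mathcal C$ has at least two members and $\sum_{G\in\mathcal G}\sigma_G=0$, then $\mathcal G$ can be partitioned into at least two nonempty groups, each with sum zero.

We will use the fact that, if $D$ is ancestral in a regime's graph, then $p_D$ and $p/p_D$ are independent in that regime. They are products of disjoint sets of modules.

For finite-valued variables, Assumption 2 passes to the competing model. Indeed, the change between the module coordinates of two equivalent DAGs is a diffeomorphism. So $\Lambda^{\mathcal C}$, and every measure it dominates, has a density in each of these coordinate systems.

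### B.2 Grouping the Graphs

**Lemma 2.** *Let $\mathcal G$ be a set of at least two equivalent DAGs. There is a set $F$ such that every $G\in\mathcal G$ has exactly one node $s(G)$ with family $F$, and $s$ is not constant. The set of nondescendants of $s(G)$ in $G$ depends only on $s(G)$.*

*Proof.* An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{fa}(i)$. Any two equivalent DAGs are joined by a sequence of reversals of covered edges (Chickering, 1995). For every set $F$, such a reversal preserves

$$\#\{i:\mathrm{fa}_G(i)=F\}-\#\{i:\mathrm{pa}_G(i)=F\}. \tag{3}$$

This is the invariance of the standard imset of Studený (2005).

Let $U$ be the set of nodes whose parent sets are not the same throughout $\mathcal G$. The count (3), restricted to $U$, is still constant on $\mathcal G$. Choose $F$ of largest size among the sets $\mathrm{fa}_G(i)$ with $i\in U$ and $G\in\mathcal G$. Then $F$ is never the parent set of a node in $U$. Hence every $G\in\mathcal G$ has a node in $U$ with family $F$, and acyclicity makes this node unique. If it were the same node for all $G$, its parents would never change, contradicting membership in $U$.

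Finally, the nondescendants of $i$ are its parents together with the nodes d-separated from $i$ by its parents. Here the parents are $F\setminus\{i\}$, and all members of $\mathcal G$ have the same d-separations. $\square$

Relabel the range of $s$ as $I=\{1,\dots,q\}\subseteq F$. Its nodes are pairwise adjacent. Let $D_k$ be the common set of nondescendants of $k$ in the graphs with $s(G)=k$. This set is ancestral in those graphs, contains $F\setminus\{k\}$, and excludes $k$. Put

$$\sigma_k=\sum_{G\in\mathcal G:\,s(G)=k}\sigma_G,\qquad u_k=p_{D_k},\qquad \kappa_k=p/p_{D_k}.$$

For every $p$ that factorizes according to $\mathcal C$, the table $p_{F\setminus\{k\}}$ is a function of $u_k$. Also, $p(v_k\mid v_{F\setminus\{k\}})=p(v_k\mid v_{D_k})$ is a function of $\kappa_k$.

### B.3 Proof of Theorem 1

Label two values of each variable $0$ and $1$. Let $\nabla_i$ take the difference of a function between $v_i=1$ and $v_i=0$. Put $\delta_k=\nabla_{k+1}\cdots\nabla_q$ for $0\le k\le q$, with $\delta_q$ the identity. Define

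$$\Phi_k=\delta_k\log p_F,\qquad \phi_k=\delta_k\log p_{F\setminus\{k\}}.$$

Condition (i) of Lemma 1 follows from the end of Section B.2. For $l>k$, the operator $\delta_k$ annihilates $\log p_{F\setminus\{l\}}$, which gives (ii).

To obtain (iii), we first remove a degenerate set. The number $\psi(p)=(\delta_0\log p_F)(0,\dots,0)$ is a function of $\kappa_k$ for every $k$. In each regime it is a nonconstant analytic function of one module. A nonconstant real-analytic function on a connected open set has Lebesgue null level sets, so $\psi\ne0$ almost surely.

Fix $\epsilon>0$ and restrict all measures to $\{|\psi|\ge\epsilon\}$. This preserves the zero sum. After normalization, each regime in group $k$ with positive remaining mass still has independent $u_k$ and $\kappa_k$, with the law of $u_k$ unchanged. Take

$$\Omega=\operatorname{supp}\Lambda^{\mathcal C}\cap\{|\psi|\ge\epsilon\}.$$

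This set is compact, and its members factorize according to $\mathcal C$.

Now fix $k<l$, a regime in group $l$, and a value of $\kappa_l$ in its restricted support. Put $A=F\setminus\{k,l\}$. The value of $\kappa_l$ fixes the module $g(v_l\mid v_k,v_A)$. Since $\psi\neq0$, there is a configuration $a\in\{0,1\}^A$ at which $\nabla_k\nabla_l\log g\ne0$.

The coordinate of $\phi_k$ at $a$ is a sum, with signs, of the terms

$$\log\frac{\sum_{v_k}p(v_k\mid a')\,g(1\mid v_k,a')}{\sum_{v_k}p(v_k\mid a')\,g(0\mid v_k,a')}. \tag{4}$$

Here $a'$ runs over the binary configurations that agree with $a$ outside $\{k+1,\dots,q\}\setminus\{l\}$. In particular, $a'=a$ occurs exactly once. The sum is analytic in the modules of $D_l$, on the connected open set of all positive tables.

It is also nonconstant. The nodes of $I\setminus\{l\}$ are pairwise adjacent. So the modules of $D_l$ can realize any positive distribution on these nodes, with the other variables of $D_l$ independent and uniform. We can therefore change $p(v_k\mid a)$ while keeping $p(v_k\mid a')$ fixed for all other $a'$ in the sum. As $p(v_k\mid a)$ approaches the point mass at $0$ or at $1$, the term (4) at $a$ approaches two different limits.

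The modules of $D_l$ have a joint density, so this coordinate of $\phi_k$ has no atoms. This proves (iii). By Lemma 1, each $\sigma_k$ vanishes on $\{|\psi|\ge\epsilon\}$. Letting $\epsilon\downarrow0$ gives $\sigma_k=0$, which proves the splitting claim. $\square$

The argument did not use the values of the coefficients in $\sigma_G$. Taking the union of the regime supports in place of $\operatorname{supp}\Lambda^{\mathcal C}$, it proves the following statement.

**(LI)** If a finite linear combination of compactly supported regime laws satisfying Assumption 2 is zero, then the terms with each given graph sum to zero.

### B.4 Proof of Corollary 1

If $\Lambda_{Y\to X}=0$, then $B$ is a sum of one rank-one form for each regime.

Conversely, suppose that $B$ has finite rank $s$. Choose $\varphi_j,\chi_j$, $j\le s$, with $B(\varphi_i,\chi_j)=\mathbf 1\{i=j\}$. Then

$$B(\varphi,\chi)=\sum_{j=1}^sB(\varphi,\chi_j)\,B(\varphi_j,\chi).$$

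Thus $\Lambda$ is a finite sum of products of signed measures in the coordinates of $X\to Y$. Each factor is absolutely continuous with respect to the corresponding marginal of $\Lambda$, so it has a density and compact support. Splitting the factors into positive and negative parts writes $\Lambda$ as a linear combination of regime laws for $X\to Y$.

Applying (LI) to $(\Lambda_{X\to Y}-\Lambda)+\Lambda_{Y\to X}=0$ gives $\Lambda_{Y\to X}=0$. $\square$

## Appendix C. Proof of Theorem 2

We prove the splitting claim with a different grouping.

**Grouping.** Let $Z$ be a maximal set that is ancestral in every $G\in\mathcal G$ and on which all these graphs agree. It is a proper subset of the nodes. Fix $G_0\in\mathcal G$ and a source $i_0$ of $G_0-Z$. For each $G\in\mathcal G$, choose a source $s(G)$ of $G-Z$ that equals $i_0$ or is an ancestor of $i_0$ in $G$.

The map $s$ is not constant. Otherwise $s(G)=s(G_0)=i_0$ for all $G$, and the common skeleton would allow us to add $i_0$ to $Z$.

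Each $s(G)\ne i_0$ is d-connected to $i_0$ given $Z$. In $G_0$, the nodes with this property are exactly the descendants of $i_0$. So any two values of $s$ are reached from $i_0$ in $G_0$ by directed paths, possibly trivial, that avoid $Z$. They are therefore d-connected given $Z$.

Relabel the range of $s$ as $\{1,\dots,q\}$. We have shown that $(Z;k,l)$ is contested for all $k\ne l$ in this range. Define $\sigma_k$ as the sum over the group $s(G)=k$, and put $u_k=p_{Z\cup\{k\}}$ and $\kappa_k=p/p_{Z\cup\{k\}}$.

**Removing atoms.** Let $E_k$ be the event that $p(v_k\mid v_Z)$ belongs to the countable set of atoms of its law under $\Lambda^{\mathcal C}$.

Consider a regime in group $k$ that gives positive mass to $E_k^c$, and condition it on $E_k^c$. Its $k$th module is $p(v_k\mid v_Z)$, so the modules remain independent and the $k$th now has no atoms. Fix $p_Z$ and $\kappa_k$ anywhere in their supports. As the $k$th module ranges over its support, the resulting distributions stay in $\operatorname{supp}\Lambda^{\mathcal C}$. Assumption 3 gives:

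$$\text{for } j\le q,\ j\ne k,\ \text{the law of } p(v_j\mid v_Z) \text{ has no atoms when only module } k \text{ is drawn.} \tag{5}$$

Hence every regime in group $k$ gives zero mass to $E_j\setminus E_k$. By Assumption 4, it also gives zero mass to $E_j\cap E_k$.

Restricting $\sum_k\sigma_k=0$ to $E_j$ now shows that $\sigma_j$ vanishes on $E_j$. So each $\sigma_j$ is a linear combination of the conditioned regime laws of group $j$.

**Applying Lemma 1.** Take $\Omega=\operatorname{supp}\Lambda^{\mathcal C}$, and use the conditioned laws. Fix $v^\circ\in\mathcal X^\circ$. Let $\Delta_kf(v)$ be $f(v)$ minus the value of $f$ after $v_k$ is replaced by $v_k^\circ$. Put

$$\Phi_k=(\Delta_k\log p(v))_{v\in\mathcal X^\circ},\qquad \phi_k=(\Delta_k\log p_{Z\cup\{k\}}(v))_{v\in\mathcal X^\circ}.$$

Condition (i) is immediate. Condition (ii) holds because $\Delta_k\log p_{Z\cup\{l\}}=0$ for $l\ne k$.

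By continuity and normalization, $\phi_k$ determines $p(v_k\mid v_Z)$. Thus (5), applied to group $l$ and integrated over $p_Z$, gives (iii). Lemma 1 yields $\sigma_k=0$ for all $k$. $\square$

## Appendix D. Proof of Theorem 3

(a) Allow zero weights, so that every model in $\mathcal M_K$ has exactly $K$ regimes. Probability measures on a compact set with densities bounded by $K$ form a weakly compact set. Hence $\mathcal M_K$ is compact under convergence of weights and weak convergence of module laws. The graph law is weakly continuous on $\mathcal M_K$, and the population law is $d$-continuous. In particular, the finite nets exist.

Fix a metric for weak convergence of graph laws. For every $\eta>0$, there is $\zeta>0$ such that two models in $\mathcal M_K$ with population laws within $\zeta$ have graph laws within $\eta$. Otherwise a convergent subsequence of counterexamples would contradict Theorem 1.

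The feature map of the kernel has norm one and is 1-Lipschitz. Also, $\mathbb E\|\hat p_c-p_c\|^2\le1/n$. Therefore

$$\mathbb E\,d(\hat\Lambda,\Lambda)\le N^{-1/2}+n^{-1/2}=\varepsilon^2 .$$

By Markov's inequality, $d(\hat\Lambda,\Lambda)\le\varepsilon$ with probability at least $1-\varepsilon$. On this event, if $N\ge K$, the search stops at an index at most $K$. The classes are nested, so the output lies in $\mathcal M_K$. Its population law is within $3\varepsilon$ of $\Lambda$, which proves (a).

(b) Each $p(v)$ is a nonconstant polynomial in the modules, so the cube boundaries are $\Lambda$-null. By (a), $\hat\Lambda_G(Q)\to\Lambda_G(Q)$ in probability.

The fraction of domains with graph $G$ and $\hat p_c\in Q$ has the same limit, since its mean converges and its variance is at most $1/N$. There are finitely many graphs and cubes, so the error fraction has the stated limit.

As the grid is refined, martingale convergence gives

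$$\sum_Q\max_G\Lambda_G(Q)\longrightarrow\int\max_G\frac{d\Lambda_G}{d\Lambda}\,d\Lambda,$$

which is one minus the Bayes error. $\square$

## Appendix E. Proof of Theorem 4

Sections B.1 and B.2 do not use boundedness, and we keep their notation. Every edge within $I$ is reversible, so $q=2$. It remains to show that $\sigma:=\sigma_2=-\sigma_1$ is zero.

**Coordinates.** Fix a configuration of $F\setminus\{1,2\}$. Let $P$ be the conditional table of $(X,Y)=(V_1,V_2)$ given that configuration. Then $P(X)$, $P(Y\mid X)$, $P(Y)$, and $P(X\mid Y)$ are functions of $u_2$, $\kappa_2$, $u_1$, and $\kappa_1$, respectively. Put

$$h=\frac{P(0,1)}{P(0,0)},\qquad \rho=\frac{P(X=0\mid Y=1)}{P(X=0\mid Y=0)},$$

$$o_x=\frac{P(x,1)P(0,0)}{P(x,0)P(0,1)},\qquad \omega_x=\frac{P(Y=0\mid X=x)}{P(Y=0\mid X=0)}.$$

The quantities $h$, $o$, and $\omega$ are functions of $\kappa_2$, and $\rho$ is a function of $\kappa_1$. Direct calculation gives

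$$h=\rho\,\frac{P(Y=1)}{P(Y=0)},\qquad \frac1\rho=\frac{\sum_xP(X=x)\,\omega_xo_x}{\sum_xP(X=x)\,\omega_x}. \tag{6}$$

Restrict $\sigma$ to the event that $|\log o_1|\ge\epsilon$ and all log odds ratios of $P$ have absolute value at most $1/\epsilon$. This event is determined by $\kappa_1$, and also by $\kappa_2$. As $\epsilon\downarrow0$, these events exhaust a set of full measure, so it suffices to treat the restricted measure.

For each $x$, the ratio $P(Y=y\mid X=x)/P(Y=y\mid X=0)$ is at most one for some $y$ and at least one for some $y$. Hence $|\log\omega_x|\le1/\epsilon$. So $(\omega,o)$ ranges in a compact set of positive vectors with $o_0=1\ne o_1$, and $\rho$ is bounded. By (1), $\int h^s\,d|\sigma|<\infty$ for all $s>0$.

Since $\sigma$ is a finite combination of products in each coordinate system, we can write

$$|\sigma|=\gamma(du_1)\,|b_{u_1}|(d\kappa_1)=\beta(d\kappa_2)\,|a_{\kappa_2}|(du_2). \tag{7}$$

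Here $\gamma$ and $\beta$ are positive measures, and the signed measures $b_{u_1}$ and $a_{\kappa_2}$ lie in fixed finite-dimensional spaces $\mathcal B$ and $\mathcal A$. The members of $\mathcal A$ have densities in the module coordinates of $D_2$. Suppose that $\sigma\ne0$.

**Tilting concentrates $\rho$.** As in (F2), the essential supremum of $\rho$ under $|b|$ takes finitely many values over nonzero $b\in\mathcal B$. Call them $t_1>\dots>t_J$, and put $t_{J+1}=0$. Let $\eta$ be smaller than every gap $t_j-t_{j+1}$, and let $H_\eta$ be the event that $\rho$ is within $\eta$ of $\{t_1,\dots,t_J\}$.

The seminorms $b\mapsto|b|(\rho>t_{j+1})$ and $b\mapsto|b|(\rho>t_j-\eta/2)$ have the same kernel in $\mathcal B$. So the first is at most $C_\eta$ times the second, and

$$\int_{t_{j+1}<\rho\le t_j-\eta}\rho^s\,d|b|\le C_\eta\Big(\frac{t_j-\eta}{t_j-\eta/2}\Big)^s\int\rho^s\,d|b|\qquad\text{for all }b\in\mathcal B.$$

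By (6), $h/\rho$ depends only on $u_1$. Summing over $j$ and using the first representation in (7), we obtain

$$\frac{\int_{H_\eta^c}h^s\,d|\sigma|}{\int h^s\,d|\sigma|}\longrightarrow0\qquad\text{as }s\to\infty. \tag{8}$$

**Varying the cause spreads $\rho$.** Let $\alpha$ be the sum of the total variation measures of a basis of $\mathcal A$. Finite dimensionality gives $|a|\le C\|a\|\,\alpha$ for all $a\in\mathcal A$, where $\|a\|$ is the total variation norm.

For each admissible $(\omega,o)$, formula (6) makes $\rho$ an analytic function of the modules of $D_2$. It is nonconstant, because $P(X)$ can be any positive distribution and $o_0\ne o_1$. Hence its level sets are $\alpha$-null.

It follows that $\alpha(H_\eta)\to0$ as $\eta\downarrow0$, uniformly in $(\omega,o)$. Otherwise, along a convergent sequence of parameters, the reverse Fatou lemma would give a level set of positive measure at the limit.

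We can therefore fix $\eta$ so that $|a_{\kappa_2}|(H_\eta)\le\|a_{\kappa_2}\|/2$ for every $\kappa_2$. Since $h$ depends only on $\kappa_2$, the second representation in (7) gives

$$\int_{H_\eta}h^s\,d|\sigma|\le\frac12\int h^s\,d|\sigma|\qquad\text{for all }s>0.$$

This contradicts (8). $\square$

## References

K. Ahuja, D. Mahajan, Y. Wang, and Y. Bengio. Interventional causal representation learning. *ICML*, 2023.

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

S. Cruces. Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter. *IEEE Transactions on Signal Processing*, 58, 2010.

A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21, 1993.

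D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics*, 25, 1997.

A. Ghassami, N. Kiyavash, B. Huang, and K. Zhang. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

B. Huang, K. Zhang, P. Xie, M. Gong, E. P. Xing, and C. Glymour. Specific and shared causal relation modeling and mechanism-based clustering. *NeurIPS*, 2019.

B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf. Causal discovery from heterogeneous/nonstationary data with independent changes. *Journal of Machine Learning Research*, 21, 2020. arXiv:1903.01672.

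R. Hulsman, C. Balsells-Rodas, and S. Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231, 2026.

R. K. A. Karlsson and J. H. Krijthe. Detecting hidden confounding in observational data using multiple environments. *NeurIPS*, 2023.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

P. Nanavati, J. Vreeken, and D. Kaltenpoth. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834, 2026.

R. Perry, J. von Kügelgen, and B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78, 2016.

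P. Reizinger, S. Guo, F. Huszár, B. Schölkopf, and W. Brendel. Identifiable exchangeable mechanisms for causal structure and representation learning. *ICLR*, 2025.

B. Saeed, S. Panigrahi, and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*, 2020.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34, 1963.

S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39, 1968.
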